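# The Minimax Separation Rate for Homogeneity Pursuit in Functional-Coefficient Models with Boundedly Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the $p$ coefficient functions of a functional-coefficient regression form a bounded number of unknown clusters. We determine how far apart the clusters must be in $L_q$, $1\le q\le2$, for exact recovery from $n$ independent observations. The functions have known Hölder smoothness $s\ge1$, the errors have bounded conditional variance, and the covariates are well conditioned and satisfy a fourth-moment and a small-ball condition. For all $3\le p=o(n\log n)$, the minimax separation is then of order
$$\Big(\frac{\sqrt{\log p}}{n}\Big)^{2s/(4s+1)}+\Big(\frac{p}{n\log n}\Big)^{s+1/q}.$$
An exhaustive tournament between partitions attains this rate. Without the small-ball condition, a polynomial-time algorithm attains it up to logarithmic factors. In a smaller range of dimensions, which is $p\le n^{28/45}$ when $s=2$, hierarchical clustering with a new dissimilarity attains it without logarithmic loss, for any number of clusters.

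Keywords: Exact recovery, Functional-coefficient models, Heavy tails, Homogeneity, Minimax separation.

## 1 Introduction

This paper concerns the regression
$$Y_t=\mathbf X_t^\intercal\boldsymbol\beta_0(U_t)+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$
whose coefficients $\boldsymbol\beta_0=(\beta_1^0,\dots,\beta_p^0)^\intercal$ are unknown smooth functions of an index $U_t\in[0,1]$. Chen, Li, Wei and Zhang (2019), henceforth CLWZ, reduce its dimension by a homogeneity assumption: for an unknown partition $\mathcal C_0=\{\mathcal C_1^0,\dots,\mathcal C_{K_0}^0\}$ of $\{1,\dots,p\}$,
$$\beta_j^0=\alpha_k^0\quad\text{for all }j\in\mathcal C_k^0.\tag{1.2}$$
The difficulty of finding $\mathcal C_0$ depends on the separation
$$\Delta_q=\min_{k\ne l}\|\alpha_k^0-\alpha_l^0\|_q,\qquad 1\le q\le 2,$$
where $\|\cdot\|_q$ is the norm of $L_q[0,1]$ and $\Delta_q=\infty$ if $K_0=1$.

The main theorem of CLWZ treats twice differentiable coefficients and a fixed, known $K_0$. It shows that hierarchical clustering of kernel estimates recovers $\mathcal C_0$ under conditions that include
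$$p(\epsilon_n+h_n^2)=o(1),\qquad p^{1/2}(\epsilon_n+h_n^2)=o(\delta_n).\tag{1.3}$$
Here $h_n$ is the bandwidth, $\epsilon_n=\{\log(1/h_n)/(nh_n)\}^{1/2}$, and $\delta_n$ is a density-weighted version of $\Delta_1$. For every bandwidth, (1.3) requires $p=o(n^{2/5})$ and $\Delta_1\gg p^{1/2}n^{-2/5}$. Their estimate of $K_0$ needs further restrictions.

Three lines of earlier work are close to this problem. For constant coefficients, Ke, Fan and Wu (2015) and Wang *et al* (2022) study exact recovery of clusters, while Gamarnik and Zadik (2017) and Reeves, Xu and Zadik (2019) obtain information thresholds for binary coefficients. For curves that each have their own response, Vogt and Linton (2017, 2020) develop consistent clustering methods. In nonparametric testing, the rate $n^{-2s/(4s+1)}$ is due to Ingster (1993), and Fan, Zhang and Zhang (2001) study such tests in model (1.1) with fixed $p$. Its analogue with $\sqrt{\log p}$ arises in sparse additive white noise models (Gayraud and Ingster, 2012; Butucea and Stepanova, 2017). These results do not give the limits for (1.1)–(1.2), where all $p$ curves may be non-zero and share one response.

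We show that the relevant rate is
$$\rho_n=\rho_{n1}+\rho_{n2},\qquad \rho_{n1}=\Big(\frac{\sqrt{\log p}}{n}\Big)^{2s/(4s+1)},\qquad \rho_{n2}=\Big(\frac{p}{n\log n}\Big)^{s+1/q}.\tag{1.4}$$
The first term is the testing rate just mentioned. The second arises because two functions at $L_q$ distance $\delta$ may differ only on an interval of length about $\delta^{1/(s+1/q)}$. The observations in that interval must then reveal all $p$ labels, and each carries $O(\log n)$ bits. To our knowledge, this term and the sufficiency of the two terms together are new.

The table gives the results for $s=2$ and $q=1$, the setting of CLWZ. Our upper bounds assume independent observations, a well-conditioned design with bounded fourth moments in all directions, bounded error variance, and known bounds on the model constants. They do not require knowledge of $K_0$ or any condition on cluster sizes.

| Result | Dimension | Order of separation | Further conditions | Time |
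|---|---|---|---|---|
| CLWZ | $o(n^{2/5})$ | $\gg p^{1/2}n^{-2/5}$ | $K_0$ fixed | polynomial |
| Theorem 1 | $\le n^{28/45}$ | $(\sqrt{\log p}/n)^{4/9}$ | none | polynomial |
| Theorem 2 | $o(n\log n)$ | $(\sqrt{\log p}/n)^{4/9}+\{p/(n\log n)\}^3$ | $K_0$ bounded, small ball | exponential |
| Theorem 4 | $o(n/\log^4n)$ | as Theorem 2, up to logarithms | $K_0$ bounded | polynomial |

Theorem 3 gives the matching lower bound.

Several of our tools are borrowed. Sample splitting for quadratic functionals goes back to Bickel and Ritov (1988). We also use truncation under finite variance (see Catoni, 2012), estimators built from pairwise tests (see Birgé, 2006), and medians of independent repetitions (Nemirovsky and Yudin, 1983). Refining a partition until an energy is small is modelled on Frieze and Kannan (1999).

Section 2 describes the estimators and Section 3 states the upper and lower bounds. Section 4 gives the polynomial-time algorithm, and Section 5 concludes. All proofs are in the Appendix.

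## 2 Methodology

Section 2.1 divides the sample into local batches, and Section 2.2 uses them to test whether two sets of covariates share a coefficient. Sections 2.3 and 2.4 turn the test into estimators of $\mathcal C_0$. We write $|\cdot|$ for both Euclidean norm and cardinality, and assume $p\ge2$.

### 2.1 Local batches

Each procedure has a target separation $\delta>0$. Under our normalisation $\Delta_q\le1$ whenever $K_0\ge2$, so for $\delta>1$ every procedure returns a single cluster. For $\delta\le1$, put
$$w=\delta^{1/(s+1/q)},\qquad d=\lceil s\rceil-1.$$
Let $D$ be the smallest power of two with $D\ge\max(36,4d^2+2)$, and let $h$ be the largest power of $1/2$ with $h^s\le\delta/D$.

Given integers $R$ and $b$, we use three nested dyadic partitions of $[0,1]$:

- *windows* $H$ of length $h$;
- *bins* $J$ of length $1/m_0$, where $m_0\ge D/h$ is a power of two;
- *cells* $B$ of length $1/M$, where $M$ is the largest power of two not exceeding $n/(16\Lambda Rb)$ and $\Lambda$ is the constant in Assumption 1.

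Let $u_J$ and $u_B$ denote left endpoints, and put $N=M/2$. In each bin, retain the leftmost $N/m_0$ cells that contain at least $Rb$ of the $U_t$. If this is impossible, return a single cluster. In each of the $N$ retained cells, divide the first $Rb$ observations, in order of $t$, into $R$ *batches* of size $b$. Only retained cells are used below.

In the rest of Section 2, $R=2$ and $m_0=D/h$.

### 2.2 A truncated test of equality

Let $\mathcal P$ be a partition of $\{1,\dots,p\}$, let $\mathcal A,\mathcal A'$ be two of its clusters, and fix a degree $d'\in\{0,d\}$. For an observation in cell $B$, define $x_t=M(U_t-u_B)$ and
$$\mathbf Z_t=\Big(|\mathcal G|^{-1/2}\sum_{j\in\mathcal G}X_{tj}\Big)_{\mathcal G\in\mathcal P},\qquad \mathbf V_t=\mathbf Z_t\otimes(1,x_t,\dots,x_t^{d'})^\intercal .$$
A batch is *admissible* at level $\tau$ if $\lambda_{\min}(b^{-1}\sum_t\mathbf V_t\mathbf V_t^\intercal)\ge\tau$.

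In an admissible batch, regress $Y_t$ on $\mathbf V_t$ by least squares. Let $\hat\beta_{\mathcal G}$ be the coefficient of $Z_{t\mathcal G}\cdot1$, divided by $|\mathcal G|^{1/2}$. For batch $i=1,2$ of cell $B$, set $T_B^{(i)}=\hat\beta_{\mathcal A}-\hat\beta_{\mathcal A'}$ if the batch is admissible, and $T_B^{(i)}=0$ otherwise.

Choose a power of two $m\in[m_0,N]$ and a number $z\in(0,mw]$. Divide the retained cells into $m$ consecutive groups $I$ of equal size, and let $T_I^{(i)}$ be the average of $T_B^{(i)}$ over $I$. Define
$$S(\mathcal A,\mathcal A')=\frac1m\sum_I\psi(T_I^{(1)})\,\psi(T_I^{(2)}),\tag{2.1}$$
where $\psi(x)=\max\{-\lambda,\min(x,\lambda)\}$ and $\lambda=\delta\sqrt{m/z}$. The test declares $\mathcal A$ and $\mathcal A'$ different when $S>\kappa\delta^2$, where $\kappa=1/(128D^2)$.

For given $z$, the *standard tuning* takes $m$ to be the smallest power of two with $m\ge\max(m_0,z/w)$, and $\tau=\tau_0$. The constant $\tau_0$, and the constant $b_0$ used below, come from Lemma 2.

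### 2.3 Hierarchical clustering

Let $\mathcal P$ consist of singletons. Use $q=2$, $d'=d$, and the standard tuning with $z=A_1\log p$, where $A_1$ is a constant. Run complete-linkage agglomerative clustering on the dissimilarities $S(\{i\},\{j\})$, and stop when no linkage is at most $\kappa\delta^2$. Call the result $\widetilde{\mathcal C}$. The linkage is that of CLWZ, and stopping at a threshold follows Vogt and Linton (2020).

### 2.4 A tournament between partitions

For large $p$ we avoid fitting all coefficients at once. Let $\bar K\ge2$ be a fixed upper bound for $K_0$. Take $d'=0$, $b=b_0\bar K^2$, and
$$g=\frac1{(2s+1)(4s+1)}.$$
Any two distinct partitions with at most $\bar K$ clusters play the following match.

1. *Form their common refinement $\mathcal P$. Among the pairs $\mathcal A,\mathcal A'\in\mathcal P$ that one player joins and the other separates, select one that maximises $\ell=\min(|\mathcal A|,|\mathcal A'|)$, breaking ties by a fixed rule.*
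2. *Put $z_\ell=A_1\ell\log(ep/\ell)$. If $z_\ell\le Nw$, test this pair with $z=z_\ell$ and the standard tuning. Otherwise use $m=N$, $z=Nw$ and $\tau=n^{-g/2}$.*
3. *The player that agrees with the outcome of the test wins.*

At most one partition wins all its matches. Let $\widehat{\mathcal C}$ be that partition, or a single cluster if there is none.

## 3 Asymptotic theorems

Fix constants $s\ge1$, $q\in[1,2]$, $\Lambda\ge3$ and $\sigma>0$. Let $\mathcal H(s,L)$ be the class of functions on $[0,1]$ whose derivatives of orders $0,\dots,d$ are bounded by $L$ and which satisfy $|f^{(d)}(u)-f^{(d)}(u')|\le L|u-u'|^{s-d}$. The dimension, the partition, the functions and the law of the data may all depend on $n$. Terms written $o(1)$ are uniform over these choices.

**Assumption 1.** *The triples $(U_t,\mathbf X_t,\varepsilon_t)$ are i.i.d., with $\mathsf E(\varepsilon_t|U_t,\mathbf X_t)=0$ and $\mathsf E(\varepsilon_t^2|U_t,\mathbf X_t)\le\sigma^2$. The density of $U_t$ on $[0,1]$ and the eigenvalues of $\mathsf E(\mathbf X_t\mathbf X_t^\intercal|U_t)$ lie in $[1/\Lambda,\Lambda]$.*

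**Assumption 2.** *Each $\alpha_k^0$ belongs to $\mathcal H(s,1/2)$.*

**Assumption 3.** *For every unit vector $v$, $\mathsf E\{(v^\intercal\mathbf X_t)^4|U_t\}\le\Lambda$.*

**Assumption 3′.** *For every $j$, $\mathsf E(X_{tj}^4|U_t)\le\Lambda$.*

**Remark 1.** Any fixed Hölder radius can be reduced to $1/2$ by rescaling $Y_t$. The errors may be heteroskedastic, and the design need not vary continuously with the index. Assumption 3′ is a weaker alternative to Assumption 3.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $K_0$ arbitrary. Suppose either that Assumption 3 holds and $b=b_0p$, or that Assumption 3′ holds and $b=b_0p^2$. For every $a>0$ there are constants $A_1$ and $A$ such that, if*
$$\Delta_2\ge\delta:=A\big\{\rho_{n1}+p^{1/2}(b/n)^s\big\},\tag{3.1}$$
*then $\mathsf P(\widetilde{\mathcal C}\ne\mathcal C_0)\le p^{-a}+o(1)$.*

**Remark 2.** Since $\Delta_q\le\Delta_2$, the theorem applies to every $q\in[1,2]$. If the ratio of $\Delta_2$ to the expression in braces diverges, then letting $a$ grow slowly gives consistency for bounded $p$ as well. Under Assumption 3, $\delta$ is of order $\rho_{n1}$ whenever $p\le n^{2s(4s-1)g}$. For $s=2$ this exponent is $28/45$.

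Even with $b=b_0p^2$, condition (3.1) for $s=2$ is weaker than (1.3). Indeed, $p\epsilon_n\to0$ gives $p^2/n=o(h_n)$, so $p^{1/2}(p^2/n)^2=o(\delta_n)$. Also $\rho_{n1}=o(n^{-2/5})=o(\delta_n)$ and $\delta_n\le\Lambda\Delta_2$. The moment conditions differ slightly: Assumption 3′ bounds conditional fourth moments, whereas CLWZ bound unconditional moments of order above four.

The factor $\log n$ in $\rho_{n2}$ is obtained under one more condition.

**Assumption 4.** *For a constant $\iota\in(0,1]$, every unit vector $v$ and every $x>0$, $\mathsf P(|v^\intercal\mathbf X_t|\le x\,|\,U_t)\le\Lambda x^\iota$.*

**Theorem 2.** *Let Assumptions 1–4 hold, and let $K_0\le\bar K$ with $\bar K$ fixed. For every $a>0$ there are constants $A_1$ and $A$ such that, if $\Delta_q\ge\delta:=A\rho_n$, then*
$$\mathsf P(\widehat{\mathcal C}\ne\mathcal C_0)\le p^{-a}+o(1).$$
*Without Assumption 4, the same holds with $\delta:=A\{\rho_{n1}+(p/n)^{s+1/q}\}$.*

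The next theorem shows that $\rho_n$ cannot be improved, even when the number of clusters is known.

**Theorem 3.** *Let $U_t\sim\mathsf U[0,1]$, $\mathbf X_t\sim\mathsf N(0,\mathbf I_p)$ and $\varepsilon_t\sim\mathsf N(0,\sigma^2)$ be independent. There is $c>0$ such that the following holds for all large $n$ and all $p\ge3$. For every estimator of $\mathcal C_0$, some $\boldsymbol\beta_0$ satisfying Assumption 2, with $K_0=2$ and $\Delta_q\ge c\min(1,\rho_n)$, makes the error probability at least $1/3$.*

**Remark 3.** This Gaussian model satisfies Assumptions 1, 3 and 4. Hence, under Assumptions 1–4 with $K_0\le\bar K$ and $3\le p=o(n\log n)$, the smallest separation permitting a worst-case error probability of $1/4$ is of exact order $\rho_n$. When $p/(n\log n)$ is bounded away from zero, no vanishing separation suffices. For $s=2$, the two terms of $\rho_n$ cross at $p=n^{23/27}$ if $q=1$ and at $p=n^{37/45}$ if $q=2$, up to logarithms. The choice of norm therefore affects the rate only in high dimension.

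## 4 Computational issues

The tournament takes time exponential in $p$. We now give an algorithm that runs in polynomial time and loses only logarithmic factors.

### 4.1 Tuning parameters and statistics

Write $L_n=\log n$ and $n_*=n/L_n^4$, and set
$$\delta=n_*^{-2s/(4s+1)}+(p/n_*)^{s+1/q}.\tag{4.1}$$
Let $m=m_0$ be the smallest power of two with $m\ge DL_n/h$. Put $e_i=\Lambda p2^{-i}$, and let $i_*=O(L_n)$ be the first $i$ with $e_i\le\delta^2/L_n$. The algorithm has two constants, an integer $k_*$ and a number $C_*$. Take $b=b_0(\bar K2^{k_*}+1)$, and let $R$ be a sufficiently large constant multiple of $\lceil L_n^2\rceil$.

Windows are either *active* or *inactive*, and bins and cells inherit this status. Consider a partition $\mathcal P$ and a batch with $b\times p$ design matrix $\mathbb X$ and response vector $\mathbb Y$. Let $\Omega$ be the projection onto the orthogonal complement of $\{\mathbb X\mathbf 1_{\mathcal G}:\mathcal G\in\mathcal P\}$, so that $\Omega\mathbb Y$ is the least squares residual.

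Using one batch per cell, form the $p\times m$ matrix $G$ whose column for an active bin $J$ is
$$\frac{\sqrt m}{N}\sum_{B\subset J}\frac{\mathbb X^\intercal\Omega\mathbb Y}{b}.$$
The other columns are zero. Let $G_1,\dots,G_4$ be copies of $G$ built from different batches.

The symbol $\operatorname{med}$ denotes an entrywise median over $2\lceil13L_n\rceil+1$ independent repetitions. Each new computation uses fresh batches, although candidates that are being compared share theirs. For a non-empty set $\mathcal A$, put $v_{\mathcal A}=\mathbf 1_{\mathcal A}/|\mathcal A|^{1/2}$ and
$$\operatorname{sc}(\mathcal P,\mathcal A)=\operatorname{med}\ v_{\mathcal A}^\intercal G_1G_2^\intercal v_{\mathcal A}.$$
For a coarsening $\mathcal Q$ of the current partition $\mathcal P$, possibly $\mathcal P$ itself, put $\Phi(\mathcal Q)=\sum_{\mathcal A\in\mathcal P}\operatorname{sc}(\mathcal Q,\mathcal A)$.

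### 4.2 The algorithm

Begin with one cluster and with all windows active. Run Steps 1–3 for $i=0,\dots,i_*-1$, and then run Step 4.

1. *Trim. Deactivate every window containing a cell in which $\operatorname{med}|\Omega\mathbb Y|^2/b>C_*(1+e_iL_n/w)$.*
2. *Split, $k_*$ times. Compute $\operatorname{med}G_1G_2^\intercal$ and $\operatorname{med}G_3G_1^\intercal G_2G_4^\intercal$. Among the at most $2p^2$ non-empty upper level sets of their columns, find the set $\mathcal A$ with the largest $\operatorname{sc}(\mathcal P,\mathcal A)$. Split every cluster into its parts inside and outside $\mathcal A$.*
3. *Merge. Replace $\mathcal P$ by a minimiser of $\Phi$ among its coarsenings with at most $\bar K$ clusters.*
4. *Among the coarsenings with $\Phi(\mathcal Q)\le\delta^2/\sqrt{L_n}$, return one with the fewest clusters. If there is none, return $\mathcal P$.*

**Theorem 4.** *Let Assumptions 1–3 hold, and let $K_0\le\bar K$ with $\bar K$ fixed. There are constants $k_*$ and $C_*$ such that, if $\Delta_q\ge\delta$ with $\delta$ as in (4.1), the algorithm returns $\mathcal C_0$ with probability $1-o(1)$. For $\delta\le1$ it uses $O(n^4)$ arithmetic operations.*

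**Remark 4.** For large $n$, (4.1) is at most $L_n^{5(s+1)}\rho_n$. The number of coarsenings in Step 3 does not grow with $n$ or $p$, but it is very large. The theorem is thus a statement about complexity, and we make no claim about practical speed.

## 5 Conclusion

Under Assumptions 1–4, with boundedly many clusters and $3\le p=o(n\log n)$, the minimax separation for homogeneity pursuit is (1.4). In particular, neither the factor $p^{1/2}$ nor the estimation rate $n^{-2/5}$ in the condition of CLWZ is necessary. Our procedures use the smoothness and the constants in the assumptions, and we have not studied adaptation to them. We also leave open whether polynomial time permits the exact rate beyond the range of Theorem 1.

## Appendix: Proofs of the asymptotic theorems

The letters $c$ and $C$ denote positive constants that depend only on $s,q,\Lambda,\sigma$ and, where these are assumed, $\iota$ and $\bar K$. We take $n$ large. In the upper bounds we may assume $\delta\le1$, since otherwise $K_0=1$ and the output is correct.

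We use the following form of the inequality of Bennett (1962). If independent centred variables are bounded in absolute value by $B_0$, and their variances sum to at most $V_0$, then their sum is at least $x>0$ with probability at most
$$\exp\Big\{-\frac{x}{2B_0}\log\Big(1+\frac{B_0x}{V_0}\Big)\Big\}.\tag{A.1}$$

**Lemma 1.** *Let $f\in\mathcal H(s,1)$. Let $H\subset[0,1]$ be an interval of length $x$, and put $\|f\|_H=\sup_H|f|$.*

*(i) On $H$, $f$ is Lipschitz with constant $D(\|f\|_H+x^s)/(2x)$. On one of the $D$ equal parts of $H$, either $f$ or $-f$ is everywhere at least $(\|f\|_H-x^s)/2$.*

*(ii) If $\|f\|_q\ge\delta$, then $\int_0^1\min(f^2,\delta^2/w)\ge\delta^2/D$.*

**Proof.** (i) The Lipschitz bound is immediate for $s=1$. For $s>1$, let $P$ be the Taylor polynomial of degree $d$ at an endpoint of $H$. Then $|f-P|\le x^s$ and $|f'-P'|\le x^{s-1}$ on $H$. Markov's inequality for polynomials gives $|P'|\le2d^2(\|f\|_H+x^s)/x$, and $2d^2+1\le D/2$. For the second claim, take the part whose closure contains a maximiser of $|f|$.

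(ii) Let $\mathcal O=\{|f|\ge\delta/\sqrt w\}$. The claim is clear if $\mathcal O$ has measure at least $w/D$, so suppose it has smaller measure. As $q\le2$, we have $\delta/\sqrt w\le w^s$. Part (i), applied to an interval of length $w$ containing a maximiser, then shows that $\sup|f|<3w^s$. Hence
$$\|f\mathbf 1_{\mathcal O}\|_q\le3w^s(w/D)^{1/q}\le\delta/2.$$
It follows that $\|f\mathbf 1_{\mathcal O^c}\|_2\ge\|f\mathbf 1_{\mathcal O^c}\|_q\ge\delta/2$. □

**Lemma 2.** *(i) If $M\ge2m_0$, the construction of Section 2.1 fails with probability at most $Cm_0^2/n$.*

*(ii) There are $\tau_0>0$ and an integer $b_0$, depending only on $s$ and $\Lambda$, with the following property. Let $\mathbf Z_t=Q^\intercal\mathbf X_t$, where $Q$ is a fixed matrix with $r$ orthonormal columns. Under Assumption 3, a batch of size $b\ge b_0r$ is admissible at level $\tau_0$ with probability at least $0.9$. Under Assumption 3′, this holds for $Q=\mathbf I_p$ and $b\ge b_0p^2$.*

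*(iii) Under Assumption 4, if $d'=0$ and $b\ge r$, a batch is inadmissible at level $\tau$ with probability at most $r\Lambda(rb\tau)^{\iota/2}$.*

**Proof.** (i) The count in a cell is binomial with mean at least $n/(\Lambda M)\ge16Rb$. By Chebyshev's inequality it is below $Rb$ with probability at most $2\Lambda M/n\le1/8$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so these events have non-positive covariances. The fraction of deficient cells in a bin therefore has mean at most $1/8$ and variance at most $2\Lambda m_0/n$. It exceeds $1/2$ with probability at most $Cm_0/n$. Now sum over bins.

(ii) Write $v^\intercal\mathbf V_t=\mathbf Z_t^\intercal a(x_t)$, where $a$ is a vector polynomial with $\int_0^1|a|^2\ge c|v|^2$ and $\sup|a|\le C|v|$. Given the cell, $x_t$ has density at least $\Lambda^{-2}$. Thus $\Xi=\mathsf E\mathbf V_t\mathbf V_t^\intercal\succeq c\mathbf I$. Under Assumption 3 we also have $\mathsf E(v^\intercal\mathbf V_t)^4\le C|v|^4$.

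Theorem 3.1 of Oliveira (2013) concerns i.i.d. vectors in $\mathbb R^k$ with $\{\mathsf E(v^\intercal\mathbf V_t)^4\}^{1/2}\le\mathsf h\,v^\intercal\Xi v$ for all $v$. It states that, with probability at least $1-\epsilon$,
$$b^{-1}\sum_t\mathbf V_t\mathbf V_t^\intercal\succeq\Big(1-7\mathsf h\sqrt{\{k+2\log(2/\epsilon)\}/b}\Big)\Xi .$$
Taking $k=r(d'+1)$ and $\epsilon=0.1$ proves the first claim. Under Assumption 3′,
$$\mathsf E\Big\|b^{-1}\sum_t\mathbf V_t\mathbf V_t^\intercal-\Xi\Big\|_F^2\le\mathsf E|\mathbf V_t|^4/b\le Cp^2/b,$$
and Markov's inequality proves the second.

(iii) Consider the square matrix formed by the first $r$ vectors $\mathbf Z_t$. Its least singular value is at least $r^{-1/2}$ times the least distance from a row to the span of the other rows. In an inadmissible batch, one such distance is therefore below $(rb\tau)^{1/2}$. Condition on the other rows, apply Assumption 4 to a unit vector orthogonal to them, and sum over rows. □

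In all three upper bounds $m_0=O(n^{2/5}\log n)$, so the probability in Lemma 2(i) is $o(1)$. In their proofs we condition on the cell containing each $U_t$ and assume that the construction succeeds. All observations are then independent, and those in the same cell are identically distributed.

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $\Delta_q\ge\delta$, and let $\mathcal P$ refine $\mathcal C_0$. Put $\ell=\min(|\mathcal A|,|\mathcal A'|)$, and put $s'=s$ if $d'=d$ and $s'=1$ if $d'=0$. Suppose that each batch is inadmissible with probability at most $\pi\le1/2$. For a suitable constant $C_0$, define*
$$\eta=C_0\Big(\frac{\sqrt{mz}}{n\ell\tau\delta^2}+\frac{\sqrt p\,M^{-s'}}{\sqrt\tau\,\delta}\Big),\qquad\pi'=\min(1,\pi N/m).$$
*If $\eta\le1/(32D)$, the test errs with probability at most*
$$\exp\Big\{-cz\log\Big(1+\frac1{\eta+\pi'}\Big)\Big\}.$$

**Proof.** Let $f\in\mathcal H(s,1)$ be the coefficient of $\mathcal A$ minus that of $\mathcal A'$. On a cell, $\boldsymbol\beta_0$ differs from its Taylor polynomial of degree $d'$ by a remainder $\mathbf r$ with $|\mathbf r|\le\sqrt pM^{-s'}$. In an admissible batch,
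$$T_B=f(u_B)+\sum_ta_t\{\mathbf X_t^\intercal\mathbf r(U_t)+\varepsilon_t\},\qquad\sum_ta_t^2\le\frac2{\ell b\tau},$$
where the least squares weights $a_t$ depend only on the design. Set $a_t=0$ in an inadmissible batch. The remainder part has second moment at most $2\Lambda pM^{-2s'}/\tau$. The noise part is conditionally centred and has variance at most $2\sigma^2/(\ell b\tau)$.

Write $T_I=F_I+\xi_I$, where $F_I$ is the group average of $f(u_B)\mathbf 1\{\text{admissible}\}$. We have $Nb\ge cn$ and $\lambda\ge\delta/\sqrt w\ge\delta$. For $C_0$ large, it follows that
$$|\mathsf E\xi_I|\le\eta\delta,\qquad\mathsf E\xi_I^2\le\eta\delta\lambda.\tag{A.2}$$
The $m$ products in (2.1) are independent and bounded by $\lambda^2$, and $\mathsf ES=m^{-1}\sum_I\{\mathsf E\psi(T_I)\}^2$.

*The case $f=0$.* By (A.2), $|\mathsf E\psi(\xi_I)|\le\eta\delta+\mathsf E\xi_I^2/\lambda\le2\eta\delta$. Hence $\mathsf ES\le\kappa\delta^2/2$. Each product has variance at most $\eta\delta^2\lambda^2$. Apply (A.1) with $x=m\kappa\delta^2/2$ and $B_0=2\lambda^2$. Since $m\delta^2/\lambda^2=z$, and $\log(1+cy)\ge c\log(1+y)$ for $c\le1$, the stated bound follows.

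*The case $\|f\|_q\ge\delta$.* Put $y_H=\min(\|f\|_H^2,\lambda^2)$ and $\Psi=h\sum_Hy_H$. Lemma 1(ii) gives $\Psi\ge\delta^2/D$.

By Lemma 1(i), each window has a bin on which, after a possible change of sign, $f\ge\zeta:=(\sqrt{y_H}-h^s)/2$. Suppose $\zeta>0$, and note that $\zeta\le\lambda/2$. For a group in this bin, let $\chi$ be its fraction of admissible batches. Then
$$\psi(T_I)\ge\psi(\zeta\chi+\xi_I)\ge\zeta\chi+\xi_I-\xi_I^2/\lambda .$$
Using $\mathsf E\chi\ge1/2$ and (A.2), we obtain $|\mathsf E\psi(T_I)|\ge(\sqrt{y_H}-2\delta/D)_+/4$. This bound is trivial if $\zeta\le0$. Since $(x-y)_+^2\ge x^2/2-y^2$ for $x,y\ge0$,
$$\mathsf ES\ge\frac1{16D}\Big(\frac\Psi2-\frac{4\delta^2}{D^2}\Big)\ge\frac{\Psi}{64D}\ge\kappa\delta^2+\frac{\Psi}{128D}.\tag{A.3}$$

Next consider any group in a window $H$. We have $|\psi(F_I)|\le\sqrt{y_H}$ and $|\psi(T_I)-\psi(F_I)|\le|\xi_I|$. Moreover, $F_I$ is constant outside an event of probability at most $\pi'$. Therefore
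$$\mathsf E\psi(T_I)^2\le2y_H+2\eta\delta\lambda,\qquad\operatorname{Var}\psi(T_I)\le8\pi'y_H+2\eta\delta\lambda.$$
The variance of $\psi(T_I^{(1)})\psi(T_I^{(2)})$ is at most twice the product of these two bounds. Summing over groups, and using $y_H\le\lambda^2$, $\delta\le\lambda$ and $\delta^2\le D\Psi$, gives total variance at most $Cm\lambda^2(\eta+\pi')\Psi$. By (A.3), it remains to apply (A.1) to the lower tail with $x=m\Psi/(128D)$. Here $x/\lambda^2\ge cz$, which proves the bound. □

Both of the next two proofs use the following calculation. Suppose $A\rho_{n1}\le\delta\le1$ with $A\ge2$, and $p\le n^2$. Since $w\ge\delta^{2/(2s+1)}$,
$$n\sqrt w\,\delta^2\ge n\delta^{2+1/(2s+1)}\ge n^g.\tag{A.4}$$
Also $m_0\le C\delta^{-1/s}$. For the standard tuning with $z\le3A_1\ell\log p$, we therefore have
$$\frac{\sqrt{mz}}{n\ell\delta^2}\le\frac{\sqrt{2m_0z}+z\sqrt{2/w}}{n\ell\delta^2}\le\frac{C\sqrt{A_1}}{A^2}+CA_1n^{-g}\log n.\tag{A.5}$$

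**Proof of Theorem 1.** We choose $A_1$ first and then $A$. From (3.1), $p\le b\le n$ and
$$N\ge cn/b\ge c(A\sqrt p/\delta)^{1/s}.$$
Because $1/w\le\delta^{-1/s}$ and $\log p\le2sp^{1/(2s)}$, this gives $N\ge\max(m_0,z/w)$ for large $A$. Thus $m\le N$, and the tuning is valid.

The second term of $\eta$ is at most $C/A$. Together with (A.5), this gives $\eta\le1/(32D)$. By Lemma 2(ii) and Proposition 1, each test errs with probability at most $\exp(-cA_1\log p)\le p^{-a-2}$, for $A_1$ large. All tests are therefore correct with probability at least $1-p^{-a}$.

On this event, two subsets of true clusters have linkage at most $\kappa\delta^2$ exactly when they lie in the same true cluster. The algorithm thus merges only within true clusters, and it stops precisely at $\mathcal C_0$. □

**Proof of Theorem 2.** Since $\delta\le1$, we have $p\le n\log n$. Also $N$ is of order $n$, so $N\ge m_0$. It suffices to show that $\mathcal C_0$ wins every match. In each of its matches the common refinement refines $\mathcal C_0$, and $\mathcal C_0$ wins if the test is correct.

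For either choice of $\tau$, the second term of $\eta$ is at most
$$C\sqrt{\log n}\;n^{g/4-1/(8s+2)}\le n^{-g}.$$

If $z_\ell\le Nw$, then $m\le N$. For $A$ large relative to $A_1$, (A.5), Lemma 2(ii) and Proposition 1 bound the error probability by $\exp(-cz_\ell)$. Under the second choice of $\delta$ in the theorem this is the only case, because $Nw\ge cA^{1/(s+1)}p\ge A_1p\ge z_\ell$.

If $z_\ell>Nw$, then $\ell\ge Nw/(3A_1\log p)$. By (A.4),
$$\frac{\sqrt{mz}}{n\ell\tau\delta^2}=\frac{N\sqrt w}{n\ell\tau\delta^2}\le\frac{3A_1\log p}{\tau n\sqrt w\,\delta^2}\le CA_1n^{-g/2}\log n.$$
Lemma 2(iii) gives $\pi'=\pi\le Cn^{-g\iota/4}$. Hence $\eta+\pi'\le n^{-c}$, and Proposition 1 bounds the error probability by $\exp(-cNw\log n)$. Since $\delta\ge A\rho_{n2}$, we have $Nw\log n\ge cA^{1/(s+1)}p$. For large $A$ the bound is again at most $\exp(-cz_\ell)$.

It remains to count the opponents with a given value of $\ell$. Two pieces of the common refinement that lie in one true cluster are separated by the opponent. By maximality of $\ell$, each true cluster thus contains at most one piece of size above $\ell$. The refinement is therefore determined by its pieces of size at most $\ell$, of which there are at most $\bar K^2$. The opponent is then determined by assigning the pieces to $\bar K$ clusters. So there are at most $\bar K^{\bar K^2}(ep/\ell)^{\ell\bar K^2}$ opponents.

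Since $\ell\log(ep/\ell)\ge\log(ep)$, the probability that $\mathcal C_0$ loses a match is at most
$$\bar K^{\bar K^2}\sum_{\ell=1}^p\exp\{-(cA_1-\bar K^2)\ell\log(ep/\ell)\}\le p^{-a}$$
for $A_1$ large. □

**Proof of Theorem 3.** Fix a non-zero smooth function $\varphi$ supported in $(0,1)$. Scale it so that $|\varphi|\le\sigma/2$ and
$$f_\omega(u)=k^{-s}\sum_{i=1}^k\omega_i\varphi(ku-i+1)$$
belongs to $\mathcal H(s,1/2)$ for all $k\ge1$ and $\omega\in\{-1,0,1\}^k$. For large $n$, we have $\rho_{n1}\ge\rho_{n2}$ if $p<\sqrt n$, and $\rho_{n2}\ge\rho_{n1}$ if $p>n$. It is therefore enough to prove the following two bounds.

*The bound $c\rho_{n1}$ for $3\le p\le n$.* We use the random-sign prior of Ingster (1993). Take $k=\lceil(n/\sqrt{\log p})^{2/(4s+1)}\rceil\le n$. Under $\mathsf P_j$, let $\beta_j^0=f_\omega$ with $\omega$ uniform on $\{-1,1\}^k$, and let all other coefficients vanish. The $p$ resulting partitions are distinct, and $\Delta_q=k^{-s}\|\varphi\|_q\ge c\rho_{n1}$.

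Let $\mathsf P_0$ be the law for $\boldsymbol\beta_0=0$, and let $\mathcal L_j=d\mathsf P_j/d\mathsf P_0$. Gaussian integration gives, with $\omega'$ an independent copy of $\omega$,
$$\mathsf E_0\mathcal L_j^2=\mathsf E_{\omega,\omega'}\Big\{\int_0^1(1-2f_\omega f_{\omega'}/\sigma^2)^{-1/2}du\Big\}^n.$$
Use $(1-2x)^{-1/2}\le1+x+3x^2$ for $|x|\le1/4$, and $\cosh x\le e^{x^2/2}$. This yields
$$\mathsf E_0\mathcal L_j^2\le\exp\Big(\frac{n^2}{32k^{4s+1}}+\frac{3n}{16k^{4s}}\Big)\le p^{1/4}.$$
Let $\mathcal O_j$ be the event that the estimator returns the $j$-th partition. These events are disjoint, so the Cauchy–Schwarz inequality gives
$$\frac1p\sum_j\mathsf P_j(\mathcal O_j)\le\frac{p^{1/8}}p\sum_j\mathsf P_0(\mathcal O_j)^{1/2}\le p^{-3/8}<\frac23 .$$

*The bound $c\min(1,\rho_{n2})$ for $p\ge\sqrt n$.* We use a channel-capacity argument, as in the work on binary regression cited in Section 1. Take $k=\lceil15n\log n/p\rceil$, $\alpha_1^0=0$ and $\alpha_2^0(u)=k^{-s}\varphi(ku)$. Then
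$$\Delta_q=k^{-s-1/q}\|\varphi\|_q\ge c\min(1,\rho_{n2}).$$
Let $\mathcal C_2^0$ be uniform over the non-empty subsets of $\{2,\dots,p\}$. This gives at least $2^{p-2}$ distinct partitions.

An observation with $U_t>1/k$ carries no information about $\mathcal C_2^0$. Given any $U_t\le1/k$, the variance of $Y_t$ is at most $\sigma^2(1+p)$. The Gaussian maximum-entropy bound shows that the mutual information between $\mathcal C_2^0$ and the sample is at most $n\log(1+p)/(2k)$. For $p\le n^2$ this is at most $p/10$ by the choice of $k$. For $p>n^2$ it is at most $\sqrt p\log(1+p)/2\le p/10$. By Fano's inequality, the average success probability is at most
$$\frac{p/10+\log2}{(p-2)\log2}\le\frac12.\qquad\square$$

The proof of Theorem 4 needs some notation and two propositions, stated under the conditions of that theorem. The constant $k_*$ will be fixed last. It affects the terms written $O(\cdot)$ and $o(\cdot)$, but not the constants $c$ and $C$.

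We have $w\ge p/n_*$, $\delta^{2+1/(2s)}\ge1/n_*$, $N\asymp n/L_n^2$ and $m\asymp\delta^{-1/s}L_n=O(n^{2/5}L_n)$. Consequently
$$\frac{\sqrt m}N=O(\delta^2L_n^{-3/2}),\quad\frac{m^2}N=O(n^{-1/6}),\quad\frac{pL_n}{wN}=o(1),\quad\frac p{M^2}=o(\delta^2/L_n).\tag{A.6}$$

If each repetition in a median satisfies a one-sided bound with probability at least $0.8$, then by Hoeffding's inequality the median violates it with probability at most $n^{-4}$. There are $O(n^2L_n)$ medians, each computed from batches independent of the preceding choices. We may thus assume that all such bounds hold. In particular, by Chebyshev's inequality, every median lies within three root mean squared errors of its target.

Fix the active windows and a partition $\mathcal P$ with at most $\bar K2^{k_*}$ clusters. Sums over $H$, $J$ and $B$ now run over active intervals only. Let $\Pi=\Pi_{\mathcal P}$ project onto the vectors that are constant on clusters. Define
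$$\theta=(\mathbf I-\Pi)\boldsymbol\beta_0,\qquad\Sigma_B=\mathsf E(\mathbb X^\intercal\Omega\mathbb X/b),\qquad\mathcal E=\mathcal E(\mathcal P)=\frac1N\sum_B\boldsymbol\beta_0(u_B)^\intercal\Sigma_B\boldsymbol\beta_0(u_B).$$
We call $\mathcal E$ the energy. For $x\in\mathbb R^p$, $|\Omega\mathbb Xx|$ is the minimum of $|\mathbb X(x-y)|$ over $y$ in the range of $\Pi$. Applying Lemma 2(ii) to the span of this range and $x$, and taking $y=\Pi x$ for the upper bound, gives
$$(\tau_0/2)(\mathbf I-\Pi)\preceq\Sigma_B\preceq\Lambda(\mathbf I-\Pi).\tag{A.7}$$

Let $\mu=\mu(\mathcal P)=\mathsf EG$, and note that $\Pi\mu=0$. Let $\mu_0$ and $\mathbf B$ be the $p\times m$ matrices with active columns $(\sqrt m/N)\sum_{B\subset J}\Sigma_B\boldsymbol\beta_0(u_B)$ and $m^{-1/2}\boldsymbol\beta_0(u_J)$, respectively, and with zero columns elsewhere. Since $|\boldsymbol\beta_0(U_t)-\boldsymbol\beta_0(u_B)|\le\sqrt p/M$ in cell $B$, the Cauchy–Schwarz inequality gives
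$$\|\mu_0\|_F^2\le\Lambda\mathcal E,\qquad\|\mu-\mu_0\|_F^2\le Cp/M^2=o(\delta^2/L_n).\tag{A.8}$$

For a unit vector $v$, we have $|v^\intercal\mathbb X^\intercal\Omega\mathbb Y|\le|\mathbb Xv|\,|\mathbb Y-\mathbb X\Pi\boldsymbol\beta_0(u_B)|$. Assumptions 1 and 3 therefore give
$$\mathsf E(v^\intercal\mathbb X^\intercal\Omega\mathbb Y/b)^2\le C(1+|\theta(u_B)|^2).$$
Let $\theta_J^2$ be the average of $|\theta(u_B)|^2$ over $B\subset J$. The columns of $G$ are independent, and an active column has covariance at most $\sigma_J^2\mathbf I$, where
$$\sigma_J^2=C(1+\theta_J^2)/N,\qquad\sum_J\theta_J^2\le Cm\mathcal E.\tag{A.9}$$

Put $\nu_1=\sum_J\sigma_J^2$, $\nu_2=(\sum_J\sigma_J^4)^{1/2}$ and $\nu_\infty=\max_J\sigma_J^2$. The variable $v^\intercal G_1G_2^\intercal v$ has mean $|\mu^\intercal v|^2$ and variance at most $2\|\mu\|_F^2\nu_2+\nu_2^2$. By (A.6) and (A.9), $\nu_2\le C(\sqrt m+m\mathcal E)/N=O(L_n^{-3/2})(\mathcal E+\delta^2)$. Hence
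$$\big|\operatorname{sc}(\mathcal P,\mathcal A)-|\mu^\intercal v_{\mathcal A}|^2\big|=o(L_n^{-1/2})(\mathcal E+\delta^2).\tag{A.10}$$

**Proposition 2.** *Suppose that the inactive windows have total length at most $w/(2D)$.*

*(i) If $\mathcal P$ refines $\mathcal C_0$ then $\mathcal E=0$, and otherwise $\mathcal E\ge c\delta^2$. Some coarsening of $\mathcal P$ with at most $\bar K$ clusters has energy at most $C\mathcal E$. Also*
$$\|(\mathbf I-\Pi)\mathbf B\|_F^2\le h\sum_H\sup_H|\theta|^2\le C\mathcal E.$$

*(ii) If $\mathcal E>0$, then $\langle\mathbf B,\mu\rangle\ge\mathcal E/2$ in the Frobenius inner product. Moreover, some set $\mathcal D$ of size $\ell\ge1$ satisfies $\mathcal E\ge c\ell\delta^2$ and $|\mu^\intercal\mathbf 1_{\mathcal D}|^2\ge c\ell\mathcal E$.*

**Proof.** For a scalar or vector function $f$, put $\|f\|_*^2=N^{-1}\sum_B|f(u_B)|^2$, and let $\bar f$ equal $f(u_J)$ on each bin $J$. Consider $f=f_{kl}=\alpha_l^0-\alpha_k^0$ with $k\ne l$. Lemma 1(ii) and the bound on the inactive length give
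$$h\sum_H\|f\|_H^2\ge\delta^2/(2D)\ge18h^{2s}.$$
By Lemma 1(i), $\|f\|_*^2\ge\{h/(4D)\}\sum_H(\|f\|_H^2/2-h^{2s})$, and $|f-\bar f|\le(\|f\|_H+h^s)/L_n$ on $H$. Thus
$$\|f\|_*^2\ge ch\sum_H\|f\|_H^2\ge c\delta^2,\qquad\|f-\bar f\|_*=o(\|f\|_*).\tag{A.11}$$

Label each cluster of $\mathcal P$ by a true cluster with which it has the largest intersection. For $k\ne l$, let $\mathcal D_{kl}$ consist of the members of $\mathcal C_l^0$ whose cluster has label $k$, and put $\ell_{kl}=|\mathcal D_{kl}|$. Define $\vartheta=\sum_{k\ne l}\mathbf 1_{\mathcal D_{kl}}f_{kl}$. Then $\boldsymbol\beta_0-\vartheta$ equals $\alpha_k^0$ on every cluster labelled $k$, so $|\theta|\le|\vartheta|$. Conversely, for a cluster $\mathcal G$ with label $k$,
$$\sum_{j\in\mathcal G}\theta_j^2=\frac1{|\mathcal G|}\sum_{i<j\text{ in }\mathcal G}(\beta_i^0-\beta_j^0)^2\ge\frac{|\mathcal G\cap\mathcal C_k^0|}{|\mathcal G|}\sum_{j\in\mathcal G}\vartheta_j^2\ge\frac1{\bar K}\sum_{j\in\mathcal G}\vartheta_j^2.$$
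Together with (A.7), this gives
$$c\mathcal E\le\|\vartheta\|_*^2=\sum_{k\ne l}\ell_{kl}\|f_{kl}\|_*^2\le C\mathcal E.\tag{A.12}$$
Part (i) follows from (A.11), (A.12) and $|\theta|^2\le\sum\ell_{kl}f_{kl}^2$. The required coarsening merges clusters with equal labels.

For (ii), both $\Sigma_B$ and $\mu^\intercal$ annihilate the range of $\Pi$. Hence
$$\mathcal E=\frac1N\sum_B\vartheta(u_B)^\intercal\Sigma_B\boldsymbol\beta_0(u_B),\qquad\langle\mathbf B,\mu\rangle=\sum_Jm^{-1/2}\vartheta(u_J)^\intercal\mu_J,$$
where $\mu_J$ is column $J$ of $\mu$. The first expression becomes the second on replacing $\vartheta$ by $\bar\vartheta$ and then $\mu_0$ by $\mu$. By (A.8), (A.11) and (A.12), these replacements cost $o(\mathcal E)$. Therefore
$$\mathcal E/2\le\langle\mathbf B,\mu\rangle\le\sum_{k\ne l}\|\bar f_{kl}\|_*\,|\mu^\intercal\mathbf 1_{\mathcal D_{kl}}|.$$
Take $\mathcal D$ to be the set giving the largest term, and use $c\delta^2\le\|\bar f_{kl}\|_*^2\le C\mathcal E/\ell_{kl}$. □

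**Proposition 3.** *In addition to the condition of Proposition 2, suppose that $\mathcal E\asymp e_i$ and $\max_J\theta_J^2=O(1+e_iL_n/w)$. Then one split in Step 2 produces a partition with energy at most $(1-c_1)\mathcal E$, where $c_1>0$ does not depend on $k_*$.*

**Proof.** Take $\mathcal D$ and $\ell$ from Proposition 2, and put $\varrho^2=\mathcal E/\ell$. Then $\varrho^2\ge c\delta^2$ and $\varrho^2\ge\mathcal E/p$, so (A.6) gives $\nu_\infty=o(\varrho^2)$. Let $x_1,\dots,x_p$ be the rows of $\mu$. By (A.8), $\sum_j|x_j|^2\le C\ell\varrho^2$.

We first show that a positive multiple $\widehat\Gamma$ of one of the two matrices in Step 2 satisfies
$$|\widehat\Gamma_{jk}-x_j^\intercal Wx_k|=o(1)(|x_j|+\varrho)(|x_k|+\varrho)\quad\text{for all }j,k,\tag{A.13}$$
where $W$ is either $\mathbf I$ or $\mu^\intercal\mu/\mathcal E$. In both cases $W$ has operator norm at most $C$.

Suppose $e_i^2L_n\le w$. Then (A.9) gives $\sum_J\theta_J^4=O(m)$, so $\nu_2^2=O(m/N^2)=o(\varrho^4)$. The entry $(G_1G_2^\intercal)_{jk}$ has mean $x_j^\intercal x_k$ and variance at most $\nu_\infty(|x_j|^2+|x_k|^2)+\nu_2^2$. This proves (A.13) with $W=\mathbf I$.

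Suppose instead that $e_i^2L_n>w$. Then $\nu_1\le Cm(1+\mathcal E)/N=O(m\mathcal E\sqrt{L_n/w}/N)$, so $p\nu_1^2=o(\mathcal E^2)$ by (A.6). For $\widehat W=G_1^\intercal G_2/\mathcal E$ and $W=\mu^\intercal\mu/\mathcal E$, independence gives
$$\mathsf E\|\widehat W-W\|_F^2\le(p\nu_1^2+2\|\mu\|_F^2\nu_1)/\mathcal E^2=o(1).$$
In particular $\mathsf E\|\widehat W\|_F^2\le C$. The mean squared error of $(G_3\widehat WG_4^\intercal)_{jk}$ about $x_j^\intercal Wx_k$ is thus at most
$$o(1)|x_j|^2|x_k|^2+C\nu_\infty(|x_j|^2+|x_k|^2)+C\nu_\infty^2.$$
This proves (A.13) in the second case.

We next find a good level set. Let $\mathcal D'=\{j\in\mathcal D:|x_j|\le C_2\varrho\}$ and $y=\sum_{j\in\mathcal D'}x_j$. The discarded rows have norms summing to at most $C\ell\varrho/C_2$. For $C_2$ large, Proposition 2(ii) therefore gives $|y|\ge c\ell\varrho$. It follows that $y^\intercal Wy\ge c\ell^2\varrho^2$. This is immediate for $W=\mathbf I$, and in the other case
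$$y^\intercal Wy=|\mu y|^2/\mathcal E\ge(\mathbf 1_{\mathcal D'}^\intercal\mu y)^2/(\ell\mathcal E)=|y|^4/(\ell\varrho)^2.$$
Each term $x_j^\intercal Wx_k$ with $j,k\in\mathcal D'$ is at most $C\varrho^2$. Hence there are a constant $c_2>0$ and an index $k\in\mathcal D'$ such that $x_j^\intercal Wx_k\ge2c_2\varrho^2$ for at least $c\ell$ indices $j\in\mathcal D'$.

Put $\mathcal A=\{j:\widehat\Gamma_{jk}\ge c_2\varrho^2\}$. By (A.13), $|\mathcal A|\ge c\ell$. Thus $\sum_{j\in\mathcal A}|x_j|\le C(|\mathcal A|\ell)^{1/2}\varrho\le C|\mathcal A|\varrho$. Summing (A.13) over $j\in\mathcal A$ now gives
$$c_2|\mathcal A|\varrho^2/2\le(\mu^\intercal\mathbf 1_{\mathcal A})^\intercal Wx_k\le C\varrho\,|\mu^\intercal\mathbf 1_{\mathcal A}|.$$
Therefore $|\mu^\intercal v_{\mathcal A}|^2\ge c|\mathcal A|\varrho^2\ge c\mathcal E$. The set $\mathcal A$ is one of the candidates in Step 2. By (A.10) and (A.8), the unit vector $v$ of the selected set satisfies $|\mu_0^\intercal v|^2\ge c\mathcal E$.

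After the split, $v$ is constant on clusters. The new projection $\Omega'$ thus satisfies $|\Omega'\mathbb X\beta|\le|\Omega\mathbb X(\beta-xv)|$ for every vector $\beta$ and scalar $x$. Take $\beta=\boldsymbol\beta_0(u_B)$ and $x=v^\intercal\Sigma_B\beta/\Lambda$, square, take expectations and sum over cells. The energy decreases by at least
$$\frac1{\Lambda N}\sum_B\{v^\intercal\Sigma_B\boldsymbol\beta_0(u_B)\}^2\ge\frac{|\mu_0^\intercal v|^2}{\Lambda}\ge c_1\mathcal E.\qquad\square$$

**Proof of Theorem 4.** We prove by induction that, at the start of round $i$, $\mathcal E\le e_i$ and the inactive length is at most $iw/(2Di_*)$. This holds for $i=0$ by (A.7).

*Trimming.* Since $\mathsf E|\mathbb Y-\mathbb X\boldsymbol\beta_0(u_B)|^2/b\le C$, Lemma 2(ii) and Markov's inequality show that each of the bounds
$$c|\theta(u_B)|^2-C\le|\Omega\mathbb Y|^2/b\le C(1+|\theta(u_B)|^2)$$
holds with probability at least $0.8$. Both therefore hold for the medians.

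For $C_*$ large, a newly deactivated window has $\sup_H|\theta|^2\ge cC_*e_iL_n/w$. By Proposition 2(i), these windows have total length at most $Cw/(C_*L_n)$. This is at most $w/(2Di_*)$ for a sufficiently large constant $C_*$. On the remaining cells, $|\theta(u_B)|^2=O(1+e_iL_n/w)$. Trimming does not increase $\mathcal E$, and splitting increases neither $\mathcal E$ nor $|\theta|$.

*Merging.* Let $\mathcal Q$ be a coarsening of $\mathcal P$ with $\mathcal E(\mathcal Q)>0$, and write $\mu=\mu(\mathcal Q)$. Since $\Pi_{\mathcal Q}\Pi_{\mathcal P}\mu=0$, Proposition 2 and (A.8) give
$$\begin{aligned}\mathcal E(\mathcal Q)/2&\le\langle(\mathbf I-\Pi_{\mathcal Q})\mathbf B,\Pi_{\mathcal P}\mu\rangle+\langle(\mathbf I-\Pi_{\mathcal P})\mathbf B,\mu\rangle\\&\le C\mathcal E(\mathcal Q)^{1/2}\big\{\|\Pi_{\mathcal P}\mu\|_F+\mathcal E(\mathcal P)^{1/2}\big\}.\end{aligned}$$
Also $\|\Pi_{\mathcal P}\mu\|_F^2=\sum_{\mathcal A\in\mathcal P}|\mu^\intercal v_{\mathcal A}|^2$. By (A.8) and (A.10), every coarsening therefore satisfies
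$$c\mathcal E(\mathcal Q)-C\mathcal E(\mathcal P)-o(\delta^2)\le\Phi(\mathcal Q)\le C\mathcal E(\mathcal Q)+o(\delta^2/\sqrt{L_n}).\tag{A.14}$$
Comparison with the coarsening in Proposition 2(i) shows that the minimiser in Step 3 has energy at most $C\mathcal E(\mathcal P)+o(\delta^2)$. Its energy is either zero or at least $c\delta^2$, so it is at most $C_1\mathcal E(\mathcal P)$. Here $C_1\ge1$ does not depend on $k_*$.

*Completing the round.* Choose $k_*$ with $(1-c_1)^{k_*}\le1/(2C_1)$. Proposition 3 applies as long as $\mathcal E>e_i/(2C_1)$. After Step 2 the energy is thus at most $e_i/(2C_1)$, and after Step 3 it is at most $e_{i+1}$. This completes the induction.

*Output.* After the last round, $\mathcal E\le\delta^2/L_n$. By Proposition 2(i), $\mathcal E=0$ and $\mathcal P$ refines $\mathcal C_0$. By (A.14), a coarsening passes the threshold in Step 4 exactly when it refines $\mathcal C_0$. Among these, $\mathcal C_0$ is the only one with the fewest clusters.

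Finally, $p\le n$ and $m\le\sqrt n$. The algorithm builds $O(L_n^2)$ matrices $G$, each in $O(np)$ operations. Their products and the scores of $O(p^2)$ sets per split cost $O\{(p^3m+pm^2)L_n^2\}$ operations in total. The overall count is therefore $O(n^4)$. □
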